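# Sharp one-sided inference about functionals of a density on models of small metric dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho (1988) gave lower confidence bounds for semicontinuous functionals that are valid under every distribution. This paper asks how close such a bound can come to the true value. For an arbitrary functional we construct a bound with error probability $e^{-t}$ under every distribution. At each member $F$ of a model of Hellinger metric dimension $D$, it does as well as any valid bound designed for that $F$, provided the competitor uses $(1-\delta)n$ observations and has error exponent $(1+\delta)t+A(\delta)D\le n$. Hence, when $t\to\infty$ and $t=o(n)$, every functional has a first-order optimal bound on the model if $D=o(t)$. For compact, convex, symmetric models around the uniform density this condition is also necessary. For convex functionals of a density, the optimal slack is then asymptotic to the modulus of continuity with respect to Chernoff information. For the number of modes, Chernoff information gives the exact detection boundary if also $t/\log n\to\infty$. At a fixed level, the construction bounds Fisher information at the rate $n^{-2(s-1)/(2s+1)}$ when the root density is supported in $[0,1]$ and lies in a large Hölder ball of order $s\in(1,2]$. This exponent is the best possible.

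## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown distribution $F$, and let $J(F)$ be a quantity of interest. Our running examples are the norms and the Fisher information of the density $f$,
$$L_p^k(F)=\|f^{(k)}\|_p,\qquad I(F)=4\int\big((\sqrt f)'\big)^2,$$
and the number of modes $M(F)$.

Extending an argument of Bahadur and Savage (1956), Donoho (1988) showed that such functionals have no nonparametric upper confidence bounds. His main result is that they do have lower ones. Let $F_n$ be the empirical distribution, and let $J(F;\varepsilon)$ be the infimum of $J$ over the Kolmogorov ball of radius $\varepsilon$ about $F$. Then
$$J(F)\ \ge\ J(F_n;\varepsilon)\ \ge\ J(F;2\varepsilon)\tag{1.1}$$
with probability at least $1-e^{-t}$, where $t=2n\varepsilon^2-\log2$ [with the constant of Massart (1990)]. The first inequality is validity. The second yields consistency and rates in the high confidence setting $t\to\infty$, $t=o(n)$. It was left open how far the second inequality can be improved.

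We keep the first inequality, under all distributions, and replace the right side of (1.1) by a quantity that no valid procedure can exceed. This is done to first order, simultaneously at all members of any model whose metric dimension is $o(t)$. The model plays no part in validity. The functional is arbitrary: it need not be smooth, convex or semicontinuous.

Sharper methods than (1.1) are known for particular functionals, notably modes [Davies and Kovac (2004), Dümbgen and Walther (2008)]. Tests that are optimal at all alternatives when $t$ is proportional to $n$ go back to Hoeffding (1965). For $t=o(n)$, the range introduced by Kallenberg (1983), sharp results exist for special problems, such as testing uniformity [Inglot and Ledwina (1996)] and bounding expected losses [Bennouna and Van Parys (2021)].

The closest general work is that of Ramdas (2026). For an arbitrary null hypothesis he characterizes when one sequential procedure is consistent, or has the best growth rate, at every alternative. Separability in total variation suffices for the latter. Degenne and Serré (2026) identify the Stein exponent of a composite null. In these results the null and the alternative stay fixed as the sample grows. They therefore do not describe the slack of a confidence bound, which is governed by nulls that approach $F$. Our main theorem is a finite-sample inequality, uniform in the functional and over the model, and it does describe the slack.

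Section 2 sets out the limits on lower bounds. Section 3 contains the construction and the main result, Theorem 3.3. Sections 4 and 5 evaluate the optimum for the number of modes and for convex functionals. Section 6 gives examples and Section 7 some comments. Longer proofs are in the Appendix.

*Some notation.* A functional is any map from distributions on $\mathbf R$ to $[-\infty,\infty]$. Derivatives are distributional, and $L_p^k$ and $I$ are $+\infty$ where the required derivative does not exist. For $p=1$ we take $k\ge1$ and use total variation. A statistic $\hat J$ is *$t$-honest* if $P_G\{\hat J>J(G)\}\le e^{-t}$ for every distribution $G$. Tests take values in $[0,1]$, and fractional sample sizes are rounded down.

With densities relative to any dominating measure, put
$$H^2(F,G)=\int(\sqrt f-\sqrt g)^2,\qquad \rho_\lambda(F,G)=\int_{fg>0}f^{1-\lambda}g^\lambda,\qquad C(F,G)=-\log\min_{0\le\lambda\le1}\rho_\lambda(F,G).$$
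Here $C$ is the Chernoff (1952) information. It satisfies
$$C\ge H^2/2,\qquad\text{and}\qquad C\sim\tfrac18\int u^2\,dF\quad\text{if } g=f(1+u),\ \|u\|_\infty\to0.\tag{1.2}$$

## 2. Limits on lower confidence bounds

### 2.1. The testing envelope

Say that a test $\varphi$ *separates $F$ from a set $\mathbf G$ at exponent $T$* if
$$E_F(1-\varphi)\le e^{-T}\qquad\text{and}\qquad E_G\varphi\le e^{-T}\quad\text{for all }G\in\mathbf G.$$

**Definition.** The *testing envelope* $J_{m,T}(F)$ is the supremum of those $j$ for which some test on $m$ observations separates $F$ from $\{G:J(G)<j\}$ at exponent $T$.

The envelope increases with $m$ and decreases with $T$.

**Proposition 2.1.** *If $\hat J$ is $t$-honest and $P_F\{\hat J\ge j\}\ge1-e^{-t}$, then $j\le J_{n,t}(F)$.*

*Proof.* Use the test $1\{\hat J\ge j\}$. □

Thus nothing larger than $J_{n,t}(F)$ can stand on the right of (1.1), even for a procedure designed with this one $F$ in mind. In particular, $J_{n,t}(F)\ge J(F;2\varepsilon)$.

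**Definition.** A sequence of $t_n$-honest bounds $\hat J_n$ is *optimal on* a set $\mathbf F$ of distributions if, for each $\delta\in(0,\frac12]$ and all large $n$,
$$\sup_{F\in\mathbf F}P_F\big\{\hat J_n<J_{(1-\delta)n,\,(1+\delta)t_n}(F)\big\}\le e^{-t_n}.$$

### 2.2. Bounds by Chernoff information

Two lemmas will be used to evaluate the envelope. Both are versions of classical facts. The first is in the line of the tests between convex sets of Le Cam (1973) and Birgé (1983), and its proof uses a maximization like that of Larsson, Ramdas and Ruf (2025). The second is a uniform version of the bound of Shannon, Gallager and Berlekamp (1967). They are proved in the Appendix.

**Lemma 2.2.** *Let $\mathbf G$ be convex and dominated by a $\sigma$-finite measure. If $m\inf_{G\in\mathbf G}C(F,G)>T$, then some test on $m$ observations separates $F$ from $\mathbf G$ at exponent $T$.*

**Lemma 2.3.** *For each $\delta\in(0,1)$ there is a $T_0$ with the following property. If $T_0\le T\le m$ and $mC(F,G)\le(1-\delta)T$, then no test on $m$ observations separates $F$ from $\{G\}$ at exponent $T$.*

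### 2.3. The size of the model

A single procedure cannot in general reach the envelope everywhere. The relevant measure of size is the metric dimension of Le Cam and Birgé, which we use in the following form.

**Definition.** $D_n(\mathbf F)$ is the least integer $D\ge1$ for which, with $\eta=\sqrt{D/n}$, there is a set $S$ of distributions such that

1. every member of $\mathbf F$ is within Hellinger distance $\eta$ of a point of $S$;
2. for every $x\ge2$, each Hellinger ball of radius $x\eta$ contains at most $x^D$ points of $S$.

Such an $S$ is finite, because $H\le\sqrt2$. Any $\eta$-net with at most $2^D$ points qualifies. Standard entropy bounds give these examples.

- $D_n=O(1)$ for a parametric family on which $H$ is comparable to a power of Euclidean distance.
- $D_n=O(\log^2n)$ for normal location mixtures with mixing distributions on a fixed bounded interval [Ghosal and van der Vaart (2001)].
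- $D_n=O(n^{1/(2s+1)})$ when the root densities lie in a Hölder ball of order $s$ on $[0,1]$ [Kolmogorov and Tikhomirov (1959)].

Call $\mathbf F$ a *symmetric model* if it consists of the densities $1+u$, $u\in\mathbf U$, on $[0,1]$. Here $\mathbf U$ is a convex, symmetric, compact subset of $\mathbf L_\infty[0,1]$ whose members satisfy $\int u=0$ and $|u|\le\frac12$.

**Theorem 2.4.** *Let $t_n\to\infty$ and $t_n=o(n)$. Let $J(G)=\|g\|_2$ if $G$ has a density supported in $[0,1]$, and $J(G)=\infty$ otherwise. If $J$ has an optimal sequence of bounds on a symmetric model $\mathbf F$, then $D_n(\mathbf F)=o(t_n)$.*

The proof is in the Appendix. In a larger model there are exponentially many alternatives with nearly disjoint rejection regions, and their probabilities under the null add up.

## 3. Construction of optimal lower bounds

### 3.1. Two properties of the envelope

**Lemma 3.1 (Attainment).** *Some test on $m$ observations separates $F$ from $\{G:J(G)<J_{m,T}(F)\}$ at exponent $T$.*

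*Proof.* Take tests $\varphi_i$ for values $j_i\uparrow J_{m,T}(F)$. By weak compactness in $\mathbf L_2(F^m)$ and Mazur's lemma, there are finite convex combinations $\psi_i$ of $\{\varphi_l:l\ge i\}$ that converge $F^m$-almost everywhere. Put $\varphi=\liminf\psi_i$ at every point. Bounded convergence controls the error under $F$. If $J(G)<J_{m,T}(F)$, then $E_G\psi_i\le e^{-T}$ for large $i$, and Fatou's lemma applies. □

The key fact is that any test can be made stable under Hellinger perturbation of the alternative, at an arbitrarily small relative cost. The method is subsampling, a familiar way of avoiding outliers [Fischler and Bolles (1981)]. For a test $\varphi$ on $m$ observations, let $\bar\varphi$ be its average over all ordered $m$-tuples of distinct observations from a sample of size $n$.

**Lemma 3.2 (Stability).** *For each $\gamma\in(0,\frac12]$ there is a $c=c(\gamma)>0$ with the following property. Let $m\le(1-\gamma)n$ and $T\le n/\gamma$, and let $\varphi$ separate $F$ from $\mathbf G$ at exponent $T$. Then*
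$$\varphi^*=1\{\bar\varphi\ge e^{-\gamma T}\}$$
*separates $F'$ from $\mathbf G$ at exponent $(1-\gamma)T$, for every $F'$ with $1+nH^2(F,F')\le cT$. In particular, for such $F'$ and every $J$,*
$$J_{n,(1-\gamma)T}(F')\ge J_{m,T}(F).\tag{3.1}$$

*Proof.* For $G\in\mathbf G$, Markov's inequality gives $E_G\varphi^*\le e^{\gamma T}e^{-T}$. It remains to bound the error under $F'$.

Write $h=H(F,F')$, and call an observation an outlier if it falls in $O=\{f'>4f\}$. On $O$ we have $f'\le4(\sqrt{f'}-\sqrt f)^2$, so $F'(O)\le4h^2$. Let $N$ be the number of outliers and put $\kappa=\gamma^2/8$. For small $c$, the binomial tail bound gives
$$P_{F'}\{N>\kappa T\}\le(4ec/\kappa)^{\kappa T}\le e^{-T}.$$
If $N\le\kappa T$, then $N\le\gamma n/2$, and the fraction of tuples free of outliers is
$$W=\prod_{i=0}^{N-1}\frac{n-m-i}{n-i}\ge(\gamma/2)^{\kappa T}\ge e^{-\gamma T/4}.$$

Let $V$ be the average over all tuples of $(1-\varphi)1\{\text{no outlier}\}$, so that $\bar\varphi\ge W-V$. Put $\ell=(f'/f)1_{O^c}$ and $q=4/\gamma$. There is a $K=K(\gamma)$ such that
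$$x^q\le1+q(x-1)+K(\sqrt x-1)^2,\qquad0\le x\le4.$$
Integrate this over $O^c$ and use $F'(O^c)\le F(O^c)$ to get $E_F\ell^q\le1+Kh^2$. By Hölder's inequality,
$$E_{F'}V=E_F\Big[(1-\varphi)\prod_{i=1}^m\ell(X_i)\Big]\le e^{-(1-\gamma/4)T+Kmh^2}.$$
Hence
$$P_{F'}\{V>\tfrac12e^{-\gamma T/4}\}\le2e^{-(1-\gamma/2)T+KcT}.$$
Outside the two exceptional events, $\bar\varphi\ge\frac12e^{-\gamma T/4}$. Since $T\ge1/c$, a small enough $c$ makes this at least $e^{-\gamma T}$, and makes the two exceptional probabilities sum to at most $e^{-(1-\gamma)T}$. □

### 3.2. The bound

**Theorem 3.3.** *For each $\delta\in(0,\frac12]$ there is a constant $A$, depending only on $\delta$, with the following property. Let $J$ be any functional, $\mathbf F$ any set of distributions and $t\ge1$. Suppose that*
$$T=(1+\delta)t+A\,D_n(\mathbf F)\le n.$$
*Then there is a statistic $\hat J$ such that*
$$P_G\{\hat J>J(G)\}\le e^{-t}\qquad\text{for every distribution }G,\tag{3.2}$$
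$$P_F\{\hat J<J_{(1-\delta)n,\,T}(F)\}\le e^{-t}\qquad\text{for every }F\in\mathbf F.\tag{3.3}$$

A small part of the sample is used to draw up a short list of candidates for $F$. The rest is used to run the stabilized best test of each candidate. The list comes from the tournament of Le Cam and Birgé. Splitting the sample to keep validity while learning an alternative is also the basis of Wasserman, Ramdas and Balakrishnan (2020).

We need one known fact [Birgé (1983, 2006)]. There is a universal $c_0>0$ such that, for any $Q\ne Q'$ and any $n_0$, some rule based on $n_0$ observations selects one of $Q,Q'$ and has this property: under any $F$ within Hellinger distance $H(Q,Q')/4$ of one of them, it selects the other with probability at most $\exp\{-c_0n_0H^2(Q,Q')\}$.

*Proof.* Let $D=D_n(\mathbf F)$, with $S$ and $\eta$ as in its definition. Put $\gamma=\delta/8$ and $c=c(\gamma)$. We take $A\ge1/\gamma$, so that $n\ge1/\gamma$. Define
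$$n_0=\lceil\gamma n\rceil,\quad n_1=n-n_0,\quad m_1=\lfloor(1-\gamma)n_1\rfloor,\quad m_0=\lfloor(1-\delta)n\rfloor.$$
Then $m_1\ge(1-4\gamma)n$ and $m_0\le(1-\gamma)m_1$.

*The list.* Let $x^2=B(1+t/D)$, where $B=B(\delta)\ge16$ is large. Compare all pairs in $S$ using the first $n_0$ observations. List $Q$ if it wins against every point of $S$ at distance more than $x\eta$. Any two listed points are within $x\eta$ of each other. So the list has at most $x^D$ members, whatever the data.

Let $F\in\mathbf F$, and let $Q_0\in S$ be within $\eta$ of $F$. Summing over shells about $Q_0$ gives, for $B$ large enough,
$$P_F\{Q_0\text{ is not listed}\}\le\sum_{l\ge0}(2^{l+1}x)^De^{-c_0\gamma4^lx^2D}\le\sum_{l\ge0}e^{-c_0\gamma4^lB(D+t)/2}\le e^{-t-1}.\tag{3.4}$$

*The tests.* Put
$$T_1=\frac{t+1+D\log x+2D/c}{1-\gamma},\qquad T_2=\frac{T_1}{1-\gamma}.$$
We have $(1-\gamma)^{-2}\le1+\delta/2$ and $D\log x\le\delta t/4+(D/2)\log(2B/\delta)$. So $A$ can be chosen to give $T_1\le T_2\le T\le n\le m_1/\gamma$.

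For $Q\in S$ let $j_Q=J_{m_1,T_1}(Q)$, and let $\varphi_Q$ be the test of Lemma 3.1. Compute its stabilized version $\varphi_Q^*$ from the last $n_1$ observations. Define
$$\hat J=\max\{j_Q:\ Q\text{ is listed and }\varphi_Q^*=1\},$$
with $\max\emptyset=-\infty$.

*Validity.* If $\hat J>J(G)$, then $\varphi_Q^*=1$ for some listed $Q$ with $j_Q>J(G)$. Given the first $n_0$ observations, this has $G$-probability at most $x^De^{-(1-\gamma)T_1}\le e^{-t}$. This proves (3.2).

*Accuracy.* With $F$ and $Q_0$ as above,
$$1+nH^2(F,Q_0)\le2D\le cT_1\le cT_2.$$
So Lemma 3.2 applies in both directions. Going from $F$ to $Q_0$, it gives
$$j_{Q_0}\ge J_{m_0,T_2}(F)\ge J_{m_0,T}(F).$$
Going from $Q_0$ to $F$, it gives $P_F\{\varphi_{Q_0}^*=0\}\le e^{-t-1}$. Together with (3.4), this proves (3.3). □

### 3.3. The high confidence setting

From now on $t_n\to\infty$ and $t_n=o(n)$. As in Donoho's paper, $J(F_n;\varepsilon)$ is taken to be measurable when it is used.

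**Corollary (Optimality).** *Let $\mathbf F_1,\mathbf F_2,\dots$ be models with $D_n(\mathbf F_l)=o(t_n)$ for each $l$. For every functional $J$, a single sequence $\hat J_n$ is optimal on each of them. It can be chosen so that always $\hat J_n\ge J(F_n;\varepsilon_n)$, where $2n\varepsilon_n^2=t_n+\log4$.*

*Proof.* For $l\ge1$ and $k\ge2$, apply Theorem 3.3 to $\mathbf F_l$ with $\delta=1/k$ and $t=t_n+l+k$. Take the bound to be $-\infty$ when $T>n$. Let $\hat J_n$ be the supremum of these bounds. Their error probabilities sum to less than $e^{-t_n}/2$, which leaves room to include $J(F_n;\varepsilon_n)$. Given $l$ and $\delta$, fix $k>1/\delta$. The corresponding $T$ is eventually at most $(1+\delta)t_n$. □

So $\hat J_n$ inherits the second inequality of (1.1) at every distribution, inside the models or not. Combining the corollary with Theorem 2.4 gives a characterization.

**Corollary (Characterization).** *On a symmetric model $\mathbf F$, every functional has an optimal sequence of bounds if and only if $D_n(\mathbf F)=o(t_n)$.*

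Donoho states his theorem almost surely, under a condition that in our notation reads $\liminf t_n/\log\log n>1$. The same condition serves here.

**Corollary (Almost sure form).** *Let $\hat J_n$ be optimal on $\mathbf F$, with $t_n$ nondecreasing and $\liminf t_n/\log\log n>1$. Let $\tilde J_n$ be the bound $\hat J_n$ recomputed only at the sample sizes $n_i=\lceil\exp(i/\log i)\rceil$, $i\ge3$. For each $F\in\mathbf F$ and $\delta\in(0,\frac12]$, with probability 1,*
$$J(F)\ge\tilde J_n\ge J_{(1-\delta)n,\,(1+\delta)t_n}(F)\qquad\text{for all large }n.$$

*Proof.* We have $\sum_ie^{-t_{n_i}}<\infty$ and $n_{i+1}/n_i\to1$. Apply the Borel–Cantelli lemma with $\delta/2$, and use the monotonicity of the envelope. □

## 4. Discrete functionals

Write $M(G)\le k$ if there are turning points
$$-\infty=b_0<a_1\le b_1\le\dots\le a_k<b_k=\infty$$
such that, apart from atoms at the $a_i$, $G$ has a density that is nondecreasing on each $(b_{i-1},a_i)$ and nonincreasing on each $(a_i,b_i)$. The set $\{M\le k\}$ is neither convex nor dominated. Nevertheless, the difficulty of ruling it out is determined by its nearest members. Put
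$$d_k(F)=\inf\{C(F,G):M(G)\le k\}.$$

**Theorem 4.1.** *Fix $k\ge1$ and $\delta\in(0,\frac12]$, and suppose $t_n/\log n\to\infty$. Let $\hat M_n$ be optimal for $M$ on a set $\mathbf F$ of continuous distributions. For all large $n$ and all $F\in\mathbf F$:*

(a) *if $nd_k(F)\ge(1+\delta)t_n$, then $P_F\{\hat M_n>k\}\ge1-e^{-t_n}$;*

(b) *if $nd_k(F)\le(1-\delta)t_n$, then no $t_n$-honest bound has this property.*

*Proof.* Part (b) follows from Lemma 2.3. For (a), put $\kappa=\delta/8$, $r=(1+\delta)t_n/n$ and $m=\lfloor(1-\kappa)n\rfloor$. Divide the line into $N=\lceil2kn^{1/\kappa}\rceil$ intervals, or cells, of equal $F$-probability. Call their endpoints grid points.

Let $M(G)\le k$, and let $\Gamma$ be the union of the cells containing a finite turning point of $G$. Delete the mass of every cell containing a $b_i$. On each remaining cell of $\Gamma$, replace $G$ by the constant density equal to the essential infimum of $g$ there. The deleted cells leave at most $k$ intervals, and on each of them the result is unimodal with a mode at a grid point. Normalizing gives an absolutely continuous $G'$ with $M(G')\le k$, with turning points on the grid, and with $G\le G'$ off $\Gamma$. (If no mass is left, any absolutely continuous $G'$ with such turning points will do.)

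Thus $\{M\le k\}$ is covered by at most $N^{4k}$ convex sets. Each is specified by $\Gamma$ and a vector of grid turning points. It consists of all $G$ dominated off $\Gamma$ by some absolutely continuous $G'$ with those turning points. If $\Gamma$ is collapsed to one point, the set becomes dominated by a $\sigma$-finite measure.

For such a $G'$ there is a $\lambda$ with $\rho_\lambda(F,G')\le e^{-r}$. Put $\lambda'=(1-\kappa)\lambda$. By log-convexity, $\rho_{\lambda'}(F,G')\le e^{-(1-\kappa)r}$. For the collapsed distributions it follows that
$$\rho_{\lambda'}(F,G)\le e^{-(1-\kappa)r}+F(\Gamma)^\kappa\le e^{-(1-\kappa)r}+1/n.$$
Hence $mC\ge(1-\kappa)mr-O(1)$ throughout the collapsed set, and this exceeds $(1+\delta/2)t_n$ for large $n$.

By Lemma 2.2, $F$ is separated from each of the convex sets at exponent $(1+\delta/2)t_n$. Since $N^{4k}=e^{o(t_n)}$, the minimum of these tests separates $F$ from $\{M\le k\}$ at exponent $(1+\kappa)t_n$. So $M_{m,(1+\kappa)t_n}(F)\ge k+1$, and optimality gives (a). □

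## 5. Convex functionals

In this section $J$ is convex, bounded below, and infinite at distributions without a Lebesgue density. This covers $L_p^k$ and $I$. For $J(F)<\infty$ define the one-sided modulus
$$w_F(r)=J(F)-\inf\{J(G):C(F,G)\le r\}.$$
Donoho and Liu (1991) showed that a Hellinger modulus determines minimax rates for linear functionals. Here the modulus determines the slack $J(F)-\hat J_n$ at each individual $F$, with constant one. No differentiability of $J$ is needed.

**Theorem 5.1.** *Fix $\delta\in(0,\frac12]$. For all large $n$ the following hold.*

(a) *If $\hat J_n$ is optimal on $\mathbf F$, then for all $F\in\mathbf F$ with $J(F)<\infty$,*
$$P_F\{J(F)-\hat J_n>(1+\delta)w_F(t_n/n)\}\le e^{-t_n}.$$

(b) *For every $t_n$-honest $\hat J$ and every $F$ with $J(F)<\infty$ and $w_F(t_n/n)>0$,*
$$P_F\{J(F)-\hat J>(1-\delta)w_F(t_n/n)\}>e^{-t_n}.$$

*Proof.* The function $C(F,\cdot)=\sup_\lambda(-\log\rho_\lambda(F,\cdot))$ is convex and vanishes at $F$. Replacing $G$ by $(1-a)F+aG$ therefore shows that
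$$w_F(ar)\ge a\,w_F(r),\qquad0<a\le1.\tag{5.1}$$
The set $\{G:J(G)<J(F)-w_F(r)\}$ is convex and dominated, and $C(F,G)>r$ on it. By Lemma 2.2,
$$J_{m,T}(F)\ge J(F)-w_F(r)\qquad\text{whenever }r>T/m.\tag{5.2}$$
Take $r=(1+\delta)t_n/n$, and use (5.1) and optimality with $\delta/4$. This gives (a).

By Lemma 2.3 and (5.1), $J_{n,t_n}(F)\le J(F)-(1-\delta/2)w_F(t_n/n)$. Proposition 2.1 now gives (b). □

Theorem 3.3 is also useful when $t$ is fixed or the model is large. Taking $\delta=\frac12$ and using (5.2), we get a universal constant $A'$ with the following property. If $A'(t+D_n(\mathbf F))\le n$, then some $t$-honest bound satisfies
$$P_F\big\{J(F)-\hat J>w_F\big(A'(t+D_n(\mathbf F))/n\big)\big\}\le e^{-t}\tag{5.3}$$
for all $F\in\mathbf F$ with $J(F)<\infty$.

## 6. Examples

### 6.1. The optimal slack at a given distribution

By Theorem 5.1(b), the following quantities, at $r=t_n/n$, limit every honest bound. They are attained at any $F$ lying in one of the models of the optimality corollary. For instance, at the normal distribution they are attained however slowly $t_n\to\infty$.

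**Proposition 6.1.** *Let $r\to0$.*

(a) *Let $J=I$, and let $\sqrt f$ have two derivatives in $\mathbf L_2$. Then*
$$w_F(r)\sim\sigma\sqrt{8r},\qquad\sigma^2=16\int\big((\sqrt f)''\big)^2-I(F)^2.$$

(b) *Let $J=L_\infty^k$. Suppose that $f$ has $k+2$ continuous derivatives and that $f^{(k)}$ vanishes at infinity. Suppose also that $|f^{(k)}|$ is maximal at finitely many points, at each of which $f>0$ and $f^{(k+2)}\neq0$. Then $w_F(r)\asymp r^{2/(2k+5)}$. If $k=0$ and there is one such point $x_0$, then*
$$w_F(r)\sim\big(\tfrac{225}{8}f(x_0)^2|f''(x_0)|\,r^2\big)^{1/5}.$$

(c) *Let $J=L_p^k$, where $1\le p<k+\frac12$ and $p$ is not an even integer. If $F$ is normal, then $w_F(r)\asymp r^{(p+1)/(2k+3)}$.*

The proof is in the Appendix. To compare with (1.1), recall that $\varepsilon^2\asymp r$.

For $L_\infty^0$ and $L_\infty^1$, Donoho reported the orders $\varepsilon^{2/3}$ and $\varepsilon^{1/2}$ in his (5.13) and (5.14). He noted that the exponents could not exceed $4/5$ and $2/3$. Under the conditions of (b), the optimal exponents are $4/5$ and $4/7$, which are those familiar from pointwise estimation with a nonnegative kernel.

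He also suspected that the order $\varepsilon$ is unattainable for $L_1^k$. Part (c) confirms this for all honest procedures, even at the normal distribution. It shows that the same is true for every $p<k+\frac12$ that is not an even integer.

### 6.2. Fisher information at a fixed level

Let $1<s\le2$. Let $\Sigma_s$ consist of the distributions on $[0,1]$ whose root density $u$, as a function on $\mathbf R$, satisfies $|u'(x)-u'(y)|\le R|x-y|^{s-1}$. Here $R$ is a sufficiently large constant. The densities may vanish.

**Theorem 6.2.** *Fix $t\ge1$. There are $t$-honest bounds $\hat I_n$ and a constant $K$ such that, for large $n$,*
$$\sup_{F\in\Sigma_s}P_F\big\{I(F)-\hat I_n>Kn^{-2(s-1)/(2s+1)}\big\}\le e^{-t}.$$
*No $t$-honest bounds achieve this with a larger exponent than $2(s-1)/(2s+1)$.*

*Proof.* Let $u_h$ be $u$ smoothed by a smooth, compactly supported probability kernel of width $h\le1$. Then $\|u'-u_h'\|_2=O(h^{s-1})$ and $\|u_h''\|_2=O(h^{s-2})$. If $I(G)<\infty$ and $v=\sqrt g$, then
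$$\|v'\|_2^2\ge2\langle u_h',v'\rangle-\|u_h'\|_2^2=\|u'\|_2^2-\|u'-u_h'\|_2^2-2\langle u_h'',v-u\rangle.\tag{6.1}$$
With $h=r^{1/(2s)}$ and (1.2), this gives $w_F(r)=O(r^{(s-1)/s})$ uniformly on $\Sigma_s$. Now apply (5.3) with $D_n=O(n^{1/(2s+1)})$.

For the converse we match moments, as in Lepski, Nemirovski and Spokoiny (1999). Let $b\ge0$ be smooth, supported in $[0,1]$ and symmetric about $\frac12$, with $\int b^2=1$. For $|\theta|\le1$, the density $p_\theta(y)=b^2(y)\{1+\theta(y-\frac12)\}$ has Fisher information
$$i(\theta)=\text{an affine function of }\theta+\theta^2\int\frac{b^2(y)\,dy}{1+\theta(y-\frac12)}.$$
The power series shows that $i$ is not a polynomial. By the Hahn–Banach theorem, for each integer $q$ there are probabilities $\nu_0,\nu_1$ on $[-1,1]$ with the same first $q$ moments and $\int i\,d\nu_1>\int i\,d\nu_0$.

Divide $[0,\frac12]$ into $N$ cells $[x_l,x_l+h]$, where $h=1/(2N)$. Give cell $l$ the density $h^{2s}p_{\theta_l}((x-x_l)/h)$. Place the remaining mass on $[\frac12,1]$, with density proportional to $b^2(2x-1)$. These distributions belong to $\Sigma_s$. If the $\theta_l$ are independent with law $\nu_j$, their information is
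$$I_h+\tfrac12h^{2s-2}\Big(\int i\,d\nu_j+o_P(1)\Big),$$
where $I_h$ does not depend on the $\theta_l$.

Fix $\kappa>0$ and take $h\asymp n^{-(1+\kappa)/(2s+1)}$. The probability that some cell receives more than $q$ observations is at most $N(nh^{2s+1})^{q+1}$, which tends to 0 if $q$ is large. When no cell does, the two mixture likelihoods are equal. So the two mixtures merge in total variation.

Consider the event that $\hat I_n$ exceeds the midpoint of the two typical values of the information. By honesty, it has probability at most $e^{-t}+o(1)$ under the first mixture. A slack of $o(h^{2s-2})$ would give it probability at least $1-e^{-t}-o(1)$ under the second. This is impossible, and $\kappa$ is arbitrary. □

It follows that $D_n$ in Theorem 3.3 cannot be replaced by any smaller power of $D_n$.

The Kolmogorov neighborhood is polynomially slower on $\Sigma_s$. An oscillation of period $h$ and amplitude $h^s$, placed on a flat stretch of a density, adds order $h^{2s-2}$ to the information. It moves the distribution function by only $O(h^{s+1})$. That procedure therefore cannot improve on $n^{-(s-1)/(s+1)}$. For $s=2$ this is $n^{-1/3}$, against the present $n^{-2/5}$.

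## 7. Discussion

Validity and accuracy play different parts in one-sided inference. Validity can be had under all distributions. Accuracy must be directed at some of them, and Theorem 3.3 gives the price: apart from factors $1\pm\delta$, one adds a multiple of the metric dimension to the confidence exponent. The price does not depend on the functional.

For a general functional the theorem is an existence result, and we have made no attempt at efficient computation or at a small value of $A$. Optimality refers to statements of the form (1.1), in which both inequalities fail with probability at most $e^{-t}$. Finally, Theorem 2.4 shows only that some functional fails in a larger symmetric model. A particular functional may have optimal bounds well beyond that range.

## Appendix: Proofs

**Proof of Lemma 2.2.** The function $\rho_\lambda(F,G)$ is continuous and convex in $\lambda\in[0,1]$, and concave in $G$. By the minimax theorem of Fan (1953), $\min_\lambda\sup_G\rho_\lambda=\sup_G\min_\lambda\rho_\lambda$. So some $\lambda$ has
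$$\rho:=\sup_{G\in\mathbf G}\rho_\lambda(F,G)<e^{-T/m}.$$
The supremum is convex in $\lambda$ and at most 1, so we may take $0<\lambda<1$.

Use densities relative to one measure dominating $F$ and $\mathbf G$. The ratios $\ell=g/f$ on $\{f>0\}$ form a convex set that is bounded in $\mathbf L_1(F)$. On its closure in $F$-probability, $E_F\ell^\lambda$ is concave, and it is continuous by uniform integrability. By Komlós's theorem, a maximizing sequence has a subsequence whose Cesàro means converge almost everywhere. So the supremum $\rho$ is attained at some $\ell_*$ in the closure.

Differentiate along the segment from $\ell_*$ to $\ell$. Monotone convergence gives $E_F\,\ell\,\ell_*^{\lambda-1}\le\rho$, with $0\cdot\infty=0$. Let $\varphi$ be the indicator that all $f(X_i)>0$ and $\prod\ell_*(X_i)\le1$. Then
$$E_F(1-\varphi)\le(E_F\ell_*^\lambda)^m=\rho^m,\qquad E_G\varphi=E_F\Big[\varphi\prod\ell(X_i)\Big]\le(E_F\,\ell\,\ell_*^{\lambda-1})^m\le\rho^m.\qquad□$$

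**Proof of Lemma 2.3.** The two errors of any test sum to at least the overlap $\int\min(dF^m,dG^m)$. By symmetry we may assume that the minimizing $\lambda$ is at most $\frac12$. Write $C=C(F,G)\le1$. Let $P$ have density $e^Cf^{1-\lambda}g^\lambda$ on $\{fg>0\}$, and take expectations under $P$. Put $Y=\log(g/f)$, and let $Z$ be the sum of $m$ independent copies of $Y$. The overlap equals
$$e^{-mC}E\min\big(e^{-\lambda Z},e^{(1-\lambda)Z}\big).$$

Minimality of $\lambda$ gives $EY\ge0$ and $\lambda EY=0$. Also $Ee^{Y/2}\le e^C$ and $Ee^{-\lambda Y}\le e^C$. With $\omega(y)=e^y-1-y$ and $v=e^C-1$, it follows that
$$E\omega(Y/2)\le v,\qquad E\omega(-\lambda Y)\le v,\qquad mv\le2T.$$
Put $b=\sqrt T$. With absolute constants,
$$P\{Y<-b\}=O(v/b),\qquad E[Y^2;Y\ge-b]=O(bv),\qquad\lambda E[|Y|;Y<-b]=O(T^{-1/4}v).$$
The first two follow from the bound on $E\omega(Y/2)$, as does the third when $\lambda\le T^{-1/4}$. When $\lambda>T^{-1/4}$, use $\omega(-\lambda Y)\ge\lambda^2Y^2/2$ on $\{Y<-b\}$.

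For large $T$, the event that no summand of $Z$ is below $-b$ has probability $e^{-O(\sqrt T)}$. Given this event, $Z$ has variance $O(T^{3/2})$ and a mean $\mu\ge0$ with $\lambda\mu=O(T^{3/4})$. By Chebyshev's inequality, with conditional probability at least $\frac12$, both $-Z$ and $\lambda Z$ are at most $O(T^{3/4})$. The overlap is therefore at least $\exp\{-(1-\delta)T-O(T^{3/4})\}$, which exceeds $2e^{-T}$ for large $T$. □

**Proof of Theorem 2.4.** Write $t=t_n$, $U$ for the uniform distribution, and $\|\cdot\|$ for the $\mathbf L_2$ norm. On $\mathbf F$ we have $\sqrt2H\le\|f-g\|\le\sqrt6H$. Suppose that $D_n(\mathbf F)>D:=\lceil ct\rceil$ along a subsequence, for some $c\in(0,1)$. We work along that subsequence, with $\eta=\sqrt{D/n}$.

*Step 1: a packing.* Let $N(r)$ be the largest size of a subset of $\{u\in\mathbf U:\|u\|\le r\}$ with mutual distances greater than $r/8$. By scaling, $N(r)$ is nonincreasing in $r$. Half-differences of members of $\mathbf U$ lie in $\mathbf U$. So a subset of $\mathbf U$ of diameter at most $d$ splits into at most $N(d/2)$ sets of diameter at most $d/4$.

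Take a maximal subset of $\mathbf F$ with mutual Hellinger distances greater than $\eta$. Since $D_n>D$, some ball of radius $x\eta$, $x\ge2$, contains more than $x^D$ of its points. In $\mathbf L_2$ these points have diameter at most $5x\eta$ and mutual distances greater than $\eta$. They are isolated after $\lceil\log_4(5x)\rceil\le3\log_2x$ splittings. Hence $x^D<N(\eta/2)^{3\log_2x}$. With $r=\eta/2$, this gives $\log N(r)\ge ct/5$.

*Step 2: moving the packing to a sphere.* Fix $\delta\in(0,\frac14)$ and put $R^2=8(1+4\delta)t/n$. Then $1\le R/r\le8/\sqrt c$ for large $n$. Let $u_i$ be the points counted by $N(r)$, and let $e_0$ be a unit vector in the direction of a fixed nonzero member of $\mathbf U$. Choose $s_i\in[0,2R]$ so that $v_i=u_i/2+s_ie_0$ has norm $R$. Since $R\to0$, we have $v_i\in\mathbf U$ for large $n$. By compactness, $\max_i\|v_i\|_\infty\to0$.

A fixed fraction of the $s_i$ lie in one interval of length $r/32$. So we can retain $N=\lfloor e^{c_1t}\rfloor$ of the $v_i$ with mutual distances at least $r/32$, where $c_1>0$ depends only on $c$.

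Define $a\in[\frac12,1)$ by $4(1+4\delta)(1-a)^2=1-\delta$. Let $F_i$ and $P_i$ have densities $1+v_i$ and $1+av_i$. Let $S_i$ be the disjoint regions on which maximum likelihood selects $P_i$ from among the $P_l$. Then
$$P_i^n(S_i^c)\le N\exp\{-nr^2/(12\cdot64^2)\}.$$
We take $c_1$ small enough, still depending only on $c$, that this tends to 0.

*Step 3: what optimality requires.* Let $m=\lfloor(1-\delta)n\rfloor$. The likelihood ratio test between $F_i^m$ and $U^m$ has both errors at most
$$\rho_{1/2}(F_i,U)^m=\exp\{-(1+o(1))(1-\delta)(1+4\delta)t\}\le\tfrac12e^{-(1+\delta)t}.$$
Replacing $U$ by $G$ changes its rejection probability by at most $m(J(G)^2-1)^{1/2}$. So $J_{m,(1+\delta)t}(F_i)>1=J(U)$. For an optimal sequence, the event $E=\{\hat J_n>1\}$ therefore satisfies
$$U^n(E)\le e^{-t},\qquad F_i^n(E^c)\le e^{-t}\quad\text{for every }i.$$

*Step 4: the contradiction.* Under $P_i^n$, the logarithms of $dP_i^n/dF_i^n$ and $dP_i^n/dU^n$ have variance $O(t)$. Uniformly in $i$, their means are asymptotic to $(1-\delta)t$ and $4(1+4\delta)a^2t$, respectively. Moreover,
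$$4(1+4\delta)a^2\le(1+5\delta)^2<1+17\delta.$$
By Chebyshev's inequality and a change of measure,
$$P_i^n(E^c)\le o(1)+e^{(1-\delta/2)t}F_i^n(E^c)\to0.$$
So $P_i^n(E\cap S_i)\to1$. A second change of measure gives $U^n(E\cap S_i)\ge\frac12e^{-(1+17\delta)t}$. Summing over $i$,
$$e^{-t}\ge\tfrac12\lfloor e^{c_1t}\rfloor e^{-(1+17\delta)t}.$$
This is false for large $n$ if $17\delta<c_1$. □

**Proof of Proposition 6.1.** (a) Put $u=\sqrt f$ and $z=u''+I(F)u/4$. Then $\langle z,u\rangle=0$ and $\sigma=4\|z\|_2$. Also $\sigma>0$, since $z=0$ has no nonzero solution $u$ in $\mathbf L_2$. Inequality (6.1), with $u$ in place of $u_h$, gives
$$I(G)\ge I(F)-8\|z\|_2H-I(F)H^2.$$
By (1.2), $w_F(r)\le\sigma\sqrt{8r}+2I(F)r$.

Conversely, let $\psi$ be a smooth function of compact support minus its $F$-mean, and let $g=f(1+a\psi)$. As $a\to0$,
$$I(G)=I(F)-4a\langle z,u\psi\rangle+O(a^2),\qquad C(F,G)\sim a^2\|u\psi\|_2^2/8.$$
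The function $z$ is orthogonal to $u$ and vanishes almost everywhere on $\{u=0\}$. So it is an $\mathbf L_2$ limit of functions $u\psi$, and the matching lower bound follows.

For (b) and (c) we use the identity $g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2$. If $C(F,G)\le r$, it gives
$$\Big|\int\psi\,d(G-F)\Big|\le2\sqrt{2r}\,\|\psi\|_{\mathbf L_2(F)}+2r\|\psi\|_\infty.\tag{A.1}$$

(b) Let $x_0$ be a maximizing point. Assume $f^{(k)}(x_0)>0$; the other sign is treated in the same way. Let $\Lambda_h$ be a smooth, symmetric, compactly supported probability kernel of width $h$ centered at $x_0$, and put $\psi=(-1)^k\Lambda_h^{(k)}$. Then $J(G)\ge\int\psi\,dG$ and $\int\psi\,dF=J(F)-O(h^2)$. By (A.1),
$$w_F(r)=O\big(h^2+h^{-k-1/2}\sqrt r+h^{-k-1}r\big).$$
Take $h=r^{1/(2k+5)}$.

Conversely, let $B$ be smooth and compactly supported, with $\int B=0$ and $B^{(k)}=1$ on $[-1,1]$. Subtract $ah^{k+2}B((x-x_0)/h)$ from $f$, and do likewise, with the appropriate sign, at the other maximizing points. At distance at least $h$ from these points, $|f^{(k)}|\le J(F)-c'h^2$ for some $c'>0$. So for a small fixed $a$, the perturbation lowers $J$ by order $h^2$. It has $C=O(h^{2k+5})$.

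Now let $k=0$, with one maximizing point. Put $f_0=f(x_0)$ and $\beta=|f''(x_0)|$. If $g\le f_0-w$, then as $w\to0$,
$$C\ge\frac{H^2}2\ge\frac{1+o(1)}{8f_0}\int\Big(w-\frac{\beta x^2}2\Big)_+^2dx=(1+o(1))\frac{2w^2}{15f_0}\sqrt{\frac{2w}\beta}.$$
By (1.2), this is attained asymptotically by $g=\min(af,f_0-w)$, where $a=1+O(w^{3/2})$ makes $g$ a density. Solving for $w$ gives the stated constant.

(c) The function $\theta=f^{(k)}$ has $k$ zeros, all simple. Let $\chi$ be $|\theta|^{p-1}\operatorname{sgn}\theta$ multiplied by a smooth cutoff at scale $h$, equal to 0 within $h$ of the zeros and to 1 beyond $2h$. With $p'$ conjugate to $p$,
$$\|\chi\|_{p'}\le\|\theta\|_p^{p-1},\qquad\int\chi\theta=\|\theta\|_p^p-O(h^{p+1}).$$
Put $\psi=(-1)^k\chi^{(k)}$, so that $\|\theta\|_p^{p-1}J(G)\ge\int\psi\,dG$. Since $p<k+\frac12$,
$$\|\psi\|_{\mathbf L_2(F)}=O(h^{p-k-1/2}),\qquad\|\psi\|_\infty=O(h^{p-k-1}).$$
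With $h=r^{1/(2k+3)}$, (A.1) gives $w_F(r)=O(h^{p+1})$.

Conversely, let $x_0$ be a zero of $\theta$ and let $\beta=\theta'(x_0)$. Add $ah^{k+1}B((x-x_0)/h)$ to $f$, where $B$ is smooth and compactly supported with $\int B=0$. Then $C=O(h^{2k+3})$, and $J^p$ changes by
$$h^{p+1}\Big(\int\big(|\beta y+aB^{(k)}(y)|^p-|\beta y|^p\big)\,dy+o(1)\Big).$$
The derivative of the integral at $a=0$ is a nonzero multiple of $\int|y|^{p-1}\operatorname{sgn}(y)B^{(k)}(y)\,dy$. If this vanished for every such $B$, then $|y|^{p-1}\operatorname{sgn}y$ would be a polynomial, and $p$ would be an even integer. So some fixed $B$ and $a$ lower $J$ by order $h^{p+1}$. □
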